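# A universal protocol for near-optimal control in overdamped viscoelastic fluids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The protocol that moves a trapped particle through a fluid with the least work must be tailored to that fluid. Loos, Monter, Ginot and Bechinger showed that in linear media all these protocols share a time-reversal symmetry. We ask how much work is lost if one and the same protocol is used in every fluid. We answer this exactly for open-loop control of a harmonic trap in overdamped linear media with a completely monotone memory kernel, which include viscous, Maxwell and power-law fluids. One explicit protocol never needs more than $1.0806\ldots$ times the minimal work, whatever the medium, the trap stiffness and the duration. Every other protocol has a larger worst case. The universal protocol has no jumps, and its shape is that of the optimal particle trajectory in one particular Maxwell fluid. In the same class of media, the minimal work is given by the viscous formula with an effective friction, which a single value of the Laplace-transformed kernel fixes up to the same sharp factor. We also prove that it is a completely monotone function of the duration. If inertia is allowed, no fixed protocol stays within any constant factor of the optimum.

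---

A microscopic machine rarely knows its surroundings. The viscosity and relaxation times of a cell interior or a polymer solution vary from place to place and are laborious to measure. Finite-time optimal control, however, usually takes these properties as given.

The standard example is a particle dragged by a harmonic trap. In a viscous liquid, the best protocol is a ramp between two jumps whose height depends on the viscosity [1]. Loos *et al.* [2] found a markedly different optimum in a viscoelastic fluid, and had to fit three fluid parameters in preliminary experiments before they could run it. They also identified a property that needs no fit: optimal protocols and mean trajectories are time-reversal symmetric in linear media (see also [3] for weak driving). Later studies of control with memory again optimize for a specified kernel [4,5]. For weak driving, near-optimal protocols have been built from the relaxation time [6], and the linear ramp has been proposed as the optimum under additional constraints [7].

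The underlying quadratic problem also appears in continuum viscoelasticity [8,9], in optimal trade execution [10–12] and in statistics. For a given completely monotone kernel and a given duration, Schied and Strehle proved that the optimal speed is a power series with nonnegative coefficients in the squared time from the midpoint [12]. The closest result that we know for an unknown kernel is that of Chipman *et al.* [13]: the sample mean of a positively correlated first-order autoregression has efficiency at least $0.877$. In the present language, the linear ramp wastes at most 14% in a viscous liquid.

Here we ask whether the universal symmetry has a counterpart in a universal protocol. Which protocol should be used when the fluid is unknown, and what does this ignorance cost? We find the protocol and its cost, about 8.06%, for overdamped media with completely monotone memory. The key observation is that an unknown viscosity acts like memory, because an average over viscous liquids has the work functional of a viscoelastic fluid. The hardest such average turns out to be described by the Maxwell model of Ref. [2].

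## I. Setup

A trap of stiffness $\kappa$ is centered at $\lambda(t)$, and the mean particle position is $x(t)$. Both vanish for $t<0$. We use the generalized Langevin equation of Ref. [2] with zero mass. The noise has zero mean and drops out on averaging:

$$\int_0^t\Gamma(t-t')\,\dot x(t')\,dt'=\kappa[\lambda(t)-x(t)].\tag{1}$$

We call the medium *relaxational* if $\Gamma(t)=2\gamma\delta(t)+\int e^{-\rho t}K(d\rho)$, where $\gamma\ge0$, $K$ is a nonnegative measure on $[0,\infty)$, and

$$\hat\Gamma(s)=\gamma+\int\frac{K(d\rho)}{s+\rho}\tag{2}$$

is finite and positive for $s>0$. Viscous liquids have $K=0$. The Maxwell fluid of Ref. [2] has $\gamma>0$ and $K=\kappa_b\delta_{1/\tau_b}$. Power-law kernels and gels with a static elasticity are also included.

A *protocol* is a prescribed function of bounded variation with $\lambda=0$ for $t<0$ and $\lambda=\lambda_{\rm f}\ne0$ for $t>t_{\rm f}$. It need not be continuous, monotone or symmetric. By linearity, $\lambda(t)-x(t)=\int_{[0,t]}\Psi(t-t')\,d\lambda(t')$, where $\Psi$ is the lag after a unit step. The mean work $\kappa\int(\lambda-x)\,d\lambda$ is therefore

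$$\langle W\rangle=\frac\kappa2\iint\Psi(|t-t'|)\,d\lambda(t)\,d\lambda(t'),\tag{3}$$

where a jump is understood as the limit of steep ramps. We write $W^*$ for the infimum over all protocols.

In a relaxational medium, $\Psi(t)=\int e^{-\rho t}\mu(d\rho)$ with a nonzero, nonnegative measure $\mu$ of mass at most one (Appendix A). We rescale time to $u=2t/t_{\rm f}-1$ and describe the *shape* of a protocol by $p=d\lambda/\lambda_{\rm f}$, a signed measure of mass one on $[-1,1]$. With

$$R_r[p]=(1+r)\iint e^{-r|u-u'|}\,p(du)\,p(du'),\tag{4}$$

the work becomes

$$\langle W\rangle=\kappa\lambda_{\rm f}^2\int\frac{R_{\rho t_{\rm f}/2}[p]}{2+\rho t_{\rm f}}\,\mu(d\rho).\tag{5}$$

## II. Universal control in viscous liquids

In a viscous liquid, $\Psi=e^{-t/\tau_0}$ with $\tau_0=\gamma/\kappa$. Hence $\langle W\rangle=R_r[p]\,W_{\rm v}(\gamma)$, where $r=t_{\rm f}/(2\tau_0)$ and

$$W_{\rm v}(\gamma)=\frac{\kappa\lambda_{\rm f}^2}{2+\kappa t_{\rm f}/\gamma}.\tag{6}$$

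The optimal shape is $p_r=(\delta_{-1}+\delta_1+r\,du)/(2+2r)$ [1]. Indeed, $\int e^{-r|u-u'|}p_r(du')=1/(1+r)$ on $[-1,1]$, and the kernel is positive semidefinite, so

$$R_r[p]=1+R_r[p-p_r]\ge1\qquad(r\ge0).\tag{7}$$

Thus $R_r[p]$ is the ratio of the work spent to the least work possible. When the viscosity is unknown, we want to minimize $\sup_rR_r[p]$.

Jumps are then the wrong choice. As $r\to\infty$, the double integral in Eq. (4) tends to the sum of the squared jump heights, so any jump makes the ratio unbounded. The linear ramp has the worst case

$$c_{\rm lin}=\max_{r>0}\frac{(1+r)(2r-1+e^{-2r})}{2r^2}\approx1.139,\tag{8}$$

which is the reciprocal of the efficiency in Ref. [13].

To state the best choice, we define for $0<r<b$

$$\ell=\frac{b\coth b-1}{b^2},\qquad a=\frac{b^2-r^2}{r(r\cosh b+b\sinh b)},\tag{9}$$

$$\Phi(r,b)=1+\frac{r\ell\,(b^2-r^2)}{(b^2+r)(1+r+r^2\ell)}.\tag{10}$$

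**Result 1.** *The function $\Phi$ has exactly one critical point $(r_0,b_0)$ in $0<r<b$, and attains its maximum $c_{\rm uni}$ there. Let $a_0$ be the corresponding value of $a$, and let $p_{\rm uni}$ be the shape of*

$$\lambda_{\rm uni}(t)=\frac{\lambda_{\rm f}}2\left[1+\frac{b_0u+a_0\sinh b_0u}{b_0+a_0\sinh b_0}\right],\qquad u=\frac{2t}{t_{\rm f}}-1.\tag{11}$$

*Then $\sup_{r\ge0}R_r[p_{\rm uni}]=c_{\rm uni}$, while $\sup_{r>0}R_r[p]>c_{\rm uni}$ for every other shape $p$.*

Numerically,

$$c_{\rm uni}\approx1.08064,\quad r_0\approx0.957,\quad b_0\approx2.835,\quad a_0\approx0.231.$$

No step of the proof uses these decimals.

The universal protocol obeys the time-reversal symmetry of Ref. [2]. It starts at 1.76 times the average speed, slows to 0.73 times the average at the midpoint, and then accelerates again. Its worst case occurs at $t_{\rm f}\approx1.91\,\tau_0$ and again in the slow limit. If the driving is known to be slow, the linear ramp is therefore better.

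## III. Minimax proof

We construct a least favorable mixture of liquids, as in Wald's decision theory [14], and show that the best response to it is safe against every liquid. Two elementary estimates are deferred to Appendix B.

First, we add the slow limit to the family. In Fourier space,

$$R_r[p]=\frac1{2\pi}\int\frac{2r(1+r)}{r^2+\omega^2}\,\Big|\int e^{i\omega u}p(du)\Big|^2d\omega .$$

If $p$ has a square-integrable density, dominated convergence gives $R_r[p]\to R_\infty[p]:=2\int p^2du$. Otherwise Fatou's lemma gives $R_r[p]\to\infty$, and we set $R_\infty[p]=\infty$. Consequently, for all $0<r<b$,

$$\sup_{r'>0}R_{r'}[p]\ \ge\ J_{r,b}[p]:=\theta R_r[p]+(1-\theta)R_\infty[p],\qquad\theta=\frac{b^2-r^2}{b^2+r}.\tag{12}$$

Next, we minimize $J_{r,b}$. For $|u|\le1$ and $0\le b\neq r$,

$$\int_{-1}^1e^{-r|u-u'|}\cosh bu'\,du'=\frac{2\left[(r\cosh b+b\sinh b)\,e^{-r}\cosh ru-r\cosh bu\right]}{b^2-r^2}.$$

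It follows that $v(u)=1+a\cosh bu$ satisfies

$$\theta(1+r)\int_{-1}^1e^{-r|u-u'|}v(u')\,du'+2(1-\theta)v(u)=\frac{2(1+r)b^2}{r(b^2+r)}.\tag{13}$$

Let $N=\int v\,du=2+2(a/b)\sinh b$ and $p_{r,b}=v/N$. The right side of Eq. (13) is constant, and dividing it by $N$ gives $\Phi(r,b)$. The cross term between $p_{r,b}$ and any perturbation of zero mass therefore vanishes, so

$$J_{r,b}[p]=\Phi(r,b)+J_{r,b}[p-p_{r,b}]\ge\Phi(r,b),\tag{14}$$

with equality only for $p=p_{r,b}$.

The function $\ell=\sum_{n\ge1}2/(b^2+n^2\pi^2)$ decreases from $1/3$ to $0$. We have $0<\Phi-1\le\min(\ell,r/3)$, and $\Phi=1$ on the line $r=b$. Hence $\Phi$ attains its maximum at an interior critical point.

Now let $(r,b)$ be any critical point, and fix $p=p_{r,b}$. The smooth function $(r',b')\mapsto J_{r',b'}[p]-\Phi(r',b')$ is nonnegative and vanishes at $(r,b)$. The gradient of $J_{r',b'}[p]$ therefore vanishes there too. Since $\partial_b\theta>0$, this gives

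$$R_r[p]=R_\infty[p]=\Phi(r,b),\qquad\partial_{r'}R_{r'}[p]\big|_{r'=r}=0.\tag{15}$$

The main step is to show that no other value of $r'$ does worse. Let $A(\tau)=\int_{-1}^{1-\tau}v(u)v(u+\tau)\,du$ for $0\le\tau\le2$, and let $A=0$ for $\tau>2$. With $f(\tau)=A(\tau)-A(0)e^{-\tau}$,

$$R_{r'}[p]-R_\infty[p]=\frac{2(1+r')}{N^2}\int_0^\infty e^{-r'\tau}f(\tau)\,d\tau.\tag{16}$$

By Eq. (15), $\int_0^\infty L(\tau)e^{-r\tau}f(\tau)\,d\tau=0$ for every affine function $L$.

Every critical point has $b<3$ (Appendix B2). For such $b$, the set where $f>0$ is a single interval $(\tau_1,\tau_2)$ (Appendix B3). It is not empty, because $\int e^{-r\tau}f\,d\tau=0$ and $f<0$ for $\tau>2$.

We finish with a sign-change argument of Karlin–Novikoff type [15]. Given $r'\ge0$, let $L$ agree with the convex function $e^{(r-r')\tau}$ at $\tau_1$ and $\tau_2$. The difference $e^{(r-r')\tau}-L$ is nonpositive between these points and nonnegative outside them. Thus

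$$\int_0^\infty e^{-r'\tau}f\,d\tau=\int_0^\infty\left[e^{(r-r')\tau}-L(\tau)\right]e^{-r\tau}f\,d\tau\le0,$$

and $R_{r'}[p]\le\Phi(r,b)$ for all $r'\ge0$.

Together with Eqs. (12) and (14), this shows that $p_{r,b}$ is the unique minimizer of $\sup_{r'}R_{r'}$, with value $\Phi(r,b)$. All critical points therefore give the same shape. That shape determines $b$ and $a$, and $a$ is strictly decreasing in $r$ at fixed $b$. The critical point is thus unique, which completes the proof of Result 1.

## IV. Universal control in viscoelastic fluids

Memory changes the optimal protocol, but it does not raise the price of ignorance.

**Result 2.** *In every relaxational medium, for all $\kappa$, $\lambda_{\rm f}$ and $t_{\rm f}$,*

$$\langle W\rangle[\lambda_{\rm uni}]\le c_{\rm uni}\,W^*.\tag{17}$$

*No other shape has this property, and no shape has it with a smaller constant.*

To see this, let $\gamma_{\rm f}=\hat\Gamma(2/t_{\rm f})$. By Eq. (A1), the total weight in Eq. (5) is

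$$\kappa\lambda_{\rm f}^2\int\frac{\mu(d\rho)}{2+\rho t_{\rm f}}=\frac{\kappa\lambda_{\rm f}^2}{t_{\rm f}}\,\hat\Psi(2/t_{\rm f})=W_{\rm v}(\gamma_{\rm f}).$$

Equation (7) gives $W^*\ge W_{\rm v}(\gamma_{\rm f})$, and Result 1 gives $\langle W\rangle[\lambda_{\rm uni}]\le c_{\rm uni}W_{\rm v}(\gamma_{\rm f})$. Sharpness and uniqueness already hold among viscous liquids.

One might instead keep the viscous form of the protocol and tune its jump height to the medium at hand. Even with perfect tuning, the worst case of this strategy is $c_{\rm lin}$ (Appendix B1). The universal protocol thus has a better guarantee with no calibration at all.

The same constant controls the value of the minimal work.

**Result 3.** *In every relaxational medium,*

$$W_{\rm v}(\gamma_{\rm f})\le W^*\le W_{\rm v}(c_{\rm uni}\gamma_{\rm f}),\qquad\gamma_{\rm f}=\hat\Gamma(2/t_{\rm f}).\tag{18}$$

*The lower bound is attained in viscous liquids. The upper bound is attained, for every $\kappa$, in the Maxwell fluid with*

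$$\tau_b=\frac{t_{\rm f}}{2r_0}\approx0.52\,t_{\rm f},\qquad\frac{\kappa_b\tau_b}{\gamma}=\frac{b_0^2}{r_0^2}-1\approx7.8.\tag{19}$$

*In this fluid, the optimal mean trajectory is proportional to $\lambda_{\rm uni}$.*

Estimates of least work have a long history [9], and we claim no novelty for the elementary lower bound. The sharp upper bound is proved in Appendix B4.

By Eq. (18), the whole memory kernel can be replaced by one friction coefficient, with an error of at most 8.1% in the minimal work. In thermal equilibrium, this coefficient can be obtained from the free mean-squared displacement through the generalized Stokes–Einstein relation [16].

The viscous formula (6) has a further property that survives memory exactly.

**Result 4.** *In every relaxational medium, at fixed $\kappa$ and $\lambda_{\rm f}$, the reciprocal $1/W^*$ is a Bernstein function of $t_{\rm f}$. That is, it is positive and its derivative is completely monotone. In particular,*

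$$(-1)^n\frac{d^nW^*}{dt_{\rm f}^n}\ge0\qquad\text{for all }n\ge0,\ t_{\rm f}>0.\tag{20}$$

The proof is in Appendix B5. The result of Ref. [12] concerns the time course of a single protocol, whereas Eq. (20) compares the optima for different durations. It implies, for example, that $\ln W^*$ is convex. Each additional second saves at most the fraction of the work that the previous second saved, however many relaxation times the fluid has.

## V. Application to several control parameters

Suppose that a vector $\boldsymbol\lambda$ is changed by $\boldsymbol\lambda_{\rm f}$ at the cost

$$\frac12\iint d\boldsymbol\lambda(t)^{\mathsf T}\,\boldsymbol\Psi(|t-t'|)\,d\boldsymbol\lambda(t'),\qquad\boldsymbol\Psi(t)=\int e^{-\rho t}M(\rho)\,\mu(d\rho).\tag{21}$$

Here $\mu$ is finite and nonnegative, and $M(\rho)$ is a bounded, real, symmetric, positive semidefinite matrix. To second order in the driving amplitude, this is the excess work of a reversible Markov system. In that case $\boldsymbol\Psi$ is proportional to the equilibrium covariance of the conjugate forces [3,17], and its form follows from the spectral theorem for the self-adjoint generator.

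For any cost of the form (21), *the straight path traversed with the timing $p_{\rm uni}$ is within the factor $c_{\rm uni}$ of the best protocol, curved paths included.*

Indeed, write $M(\rho)=\sum_i\mathbf m_i\mathbf m_i^{\mathsf T}$. By Eq. (7), each term costs at least $(\mathbf m_i\cdot\boldsymbol\lambda_{\rm f})^2/(2+\rho t_{\rm f})$ on any path. By Result 1, it costs at most $c_{\rm uni}$ times this on the straight path. Summing and integrating proves the claim. Full knowledge of such a system, combined with any optimization algorithm, can thus save at most $1-1/c_{\rm uni}\approx7.5\%$ of the cost of this fixed protocol.

## VI. Conclusion & Outlook

For a harmonic trap in a relaxational medium, one protocol is within about 8.06% of optimal in every case, and no other protocol does as well. It is the optimal trajectory of a Maxwell fluid, even when the only unknown is the viscosity of a memory-free liquid. The minimal work is fixed to the same accuracy by $\hat\Gamma(2/t_{\rm f})$, and is completely monotone in $t_{\rm f}$.

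This universality is narrower than that of the symmetry in Ref. [2], and some restriction is necessary. With inertia, every fixed protocol can be beaten by an arbitrarily large factor (Appendix B1). We have not treated feedback or strongly driven nonlinear media. It would also be useful to know how the constant decreases when the relaxation rates are known to lie in a given range.

## Appendix A: Relaxation function of the trapped particle

The Laplace transform of Eq. (1) gives

$$\hat\Psi(s)=\frac1{s+\kappa/\hat\Gamma(s)}.\tag{A1}$$

Functions of the form (2) are called Stieltjes functions. A nonzero function is Stieltjes if and only if its reciprocal is a complete Bernstein function, and the latter form a convex cone containing $s$ [18, Chap. 7]. Hence $\hat\Psi$ is Stieltjes. Since $0<s\hat\Psi\le1$, it equals $\int\mu(d\rho)/(s+\rho)$ with $0<\Psi(0)=\mu([0,\infty))\le1$. If $\gamma>0$, then $\Psi(0)=1$.

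Every $\Psi=we^{-\rho_1t}+(1-w)e^{-\rho_2t}$ with $0<w<1$ and distinct positive rates belongs to a Maxwell fluid. Indeed, Eq. (A1) gives $\hat\Gamma=\kappa(s+\tilde\rho)/(\bar\rho s+\rho_1\rho_2)$, where $\bar\rho=w\rho_1+(1-w)\rho_2$ and $\tilde\rho=\rho_1+\rho_2-\bar\rho$. Its residue is positive because $\bar\rho\tilde\rho-\rho_1\rho_2=w(1-w)(\rho_1-\rho_2)^2$.

## Appendix B: Theoretical proofs

### 1. Counterexamples for inertia and for tuned jumps

Fix a protocol. The function $\tilde\lambda(\omega)=\int e^{i\omega t}d\lambda$ is entire and not identically zero, so $\tilde\lambda(\omega)\ne0$ for some $\omega>\pi/t_{\rm f}$. Take a particle of mass $\kappa/\omega^2$ in a viscous liquid. Equation (3) still holds, and $\Psi\to\cos\omega t$ uniformly on $[0,t_{\rm f}]$ as $\gamma\to0$. The work of the fixed protocol tends to $\kappa|\tilde\lambda(\omega)|^2/2>0$. The work of two half steps separated by $\pi/\omega$ tends to zero. The ratio is therefore unbounded.

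Next, consider the shapes $p^\Delta=\Delta(\delta_{-1}+\delta_1)+(\tfrac12-\Delta)\,du$, with $\Delta\in[0,\tfrac12]$ chosen optimally for each relaxational medium. Taking $\Delta=0$ in Eq. (5) and using Eq. (7) shows that the ratio to $W^*$ is at most $c_{\rm lin}$.

For the reverse inequality, let $r_1$ attain the maximum in Eq. (8). By Appendix A, for any $\eta>0$ and $n>r_1$ there is a Maxwell fluid whose work is proportional to $R_{r_1}+\eta R_n$. Since $R_n[p^\Delta]\ge2(1+n)\Delta^2$, the best $\Delta$ tends to zero as $n\to\infty$. The lower limit of the tuned cost is thus at least $c_{\rm lin}$.

In contrast, the cost of a bounded density $p$ tends to $R_{r_1}[p]+\eta R_\infty[p]$. This is arbitrarily close to one if $p$ is obtained by slightly smoothing the jumps of $p_{r_1}$ and $\eta$ is then taken small.

### 2. Proof of: Critical point ⇒ $b<3$

Differentiating Eq. (9) gives

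$$\epsilon:=-\frac{b\ell'}{\ell}=3+b^2\ell-\frac1\ell.$$

Setting the $b$-derivative of $\ln(\Phi-1)$ to zero, and using the outcome in the $r$-derivative, yields

$$\epsilon=\frac{2b^2r\,(1+r+r^2\ell)}{(b^2-r^2)(b^2+r)},\tag{B1}$$

$$1=r^2\ell+\epsilon\left(\frac12+r+\frac{r^2}{2b^2}\right).\tag{B2}$$

Suppose that $b\ge3$. Since $\coth b>1$, we have $\ell>\ell_1:=(b-1)/b^2$, where $\ell_1\le2/9$. Hence

$$\epsilon>\frac{b-2}{b-1}+b^2(\ell-\ell_1)\ge\frac12+9(\ell-\ell_1).\tag{B3}$$

If $r\ge1$, Eqs. (B2) and (B3) give

$$1>\frac{b-1}{b^2}+\frac1{4b^2}+\frac32\,\frac{b-2}{b-1}.$$

The right side equals one at $b=3$ and increases with $b$, a contradiction.

If $r<1$, we use that the right side of Eq. (B1) increases with $r$:

$$\epsilon<\frac{2b^2(2+\ell)}{b^4-1}\le\frac9{40}(2+\ell)\le\frac12+\frac9{40}(\ell-\ell_1).$$

This contradicts Eq. (B3). Thus $b<3$.

The decimals in Sec. II are obtained by solving the quadratic equation (B2) for $r$ and inserting the solution into Eq. (B1). The left side minus the right side is then $-0.0034$ at $b=2.83$ and $+0.0040$ at $b=2.84$.

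### 3. Proof of: $b\le3$ ⇒ $f$ is positive on at most one interval

For $0\le\tau\le2$, put $w=2-\tau$. Direct integration gives

$$A=w+\frac{2a}b\big[\sinh b+\sinh b(1-\tau)\big]+\frac{a^2}2\Big[w\cosh b\tau+\frac{\sinh bw}b\Big].$$

Therefore $(A+A')''=-2ab^2N_1-\tfrac12a^2b^2N_2$, where

$$N_1=\cosh b(1-\tau)-\frac{\sinh b(1-\tau)}b,$$

$$N_2=(3-w)\cosh b\tau+\Big(\frac2b-bw\Big)\sinh b\tau+\cosh bw-\frac{\sinh bw}b.$$

We have $N_1>0$, because $\tanh b(1-\tau)\le\tanh b<b$. We now show that $N_2\ge0$.

For $b\le1$, the addition formulas give

$$N_2=2N_1\cosh b+\tau\cosh b\tau+\Big(\frac1b-bw\Big)\sinh b\tau.$$

This is positive, since $\tau\cosh b\tau\ge b^{-1}\sinh b\tau$ and $bw\le2/b$.

For $1<b\le3$, put $\sigma=(b+1)w-3-2/b$. Using $\cosh b\tau\ge\sinh b\tau$,

$$N_2\ge-\sigma\sinh b\tau+\frac{b-1}{2b}\,e^{bw}.$$

Only the case $\sigma>0$ needs an argument, and it forces $b>5/4$ because $w\le2$. As $\sinh b\tau\le e^{b\tau}/2$, it suffices to prove $\sigma e^{2b(1-w)}\le(b-1)/b$. We express $w$ through $\sigma$ and use $\sigma e^{-k\sigma}\le1/(ek)$ with $k=2b/(b+1)$:

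$$\frac b{b-1}\,\sigma e^{2b(1-w)}\le\frac{b+1}{2(b-1)}\exp\Big(2b-7+\frac2{b+1}\Big).$$

The logarithm of the right side is convex in $b$. The right side equals $\tfrac92e^{-65/18}<1$ at $b=5/4$ and $e^{-1/2}<1$ at $b=3$. It is therefore below one in between, and $N_2\ge0$.

Since $a>0$, the function $A+A'$ is strictly concave on $[0,2]$, and so is positive on at most one interval. Now $(e^\tau f)'=e^\tau(A+A')$ and $f(0)=0$. Starting from zero, $e^\tau f$ thus decreases, then increases, then decreases, where some stages may be absent. For $\tau\ge2$ it equals $-A(0)<0$. Hence $f$ is positive on at most one interval.

### 4. Proof of: Sharp upper bound on the minimal work

Let $x$ be a Lipschitz trajectory with $x(t_{\rm f})=x_{\rm f}\ne0$ and shape $p=dx/x_{\rm f}$. Let $F$ be the left side of Eq. (1). Rescaling time gives

$$\int_0^{t_{\rm f}}F\dot x\,dt=\frac{x_{\rm f}^2}{t_{\rm f}}\left[\gamma R_\infty[p]+\int\frac{R_{\rho t_{\rm f}/2}[p]}{2/t_{\rm f}+\rho}\,K(d\rho)\right].\tag{B4}$$

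The weights in the bracket add up to $\gamma_{\rm f}$.

Choose $p=p_{\rm uni}$, so that the bracket is at most $c_{\rm uni}\gamma_{\rm f}$. This trajectory is produced by $\lambda=x+F/\kappa$ on $(0,t_{\rm f})$, which has bounded variation, followed by a jump $\Delta$ to $\lambda_{\rm f}$. The work before that jump is $\int F\dot x\,dt+F(t_{\rm f}^-)^2/(2\kappa)$. The jump adds $F(t_{\rm f}^-)\Delta+\kappa\Psi(0)\Delta^2/2$. Since $\Psi(0)\le1$,

$$\langle W\rangle\le\int_0^{t_{\rm f}}F\dot x\,dt+\frac\kappa2(\lambda_{\rm f}-x_{\rm f})^2\le\frac{c_{\rm uni}\gamma_{\rm f}}{t_{\rm f}}\,x_{\rm f}^2+\frac\kappa2(\lambda_{\rm f}-x_{\rm f})^2.\tag{B5}$$

The minimum of the last expression over $x_{\rm f}$ is $W_{\rm v}(c_{\rm uni}\gamma_{\rm f})$.

In the Maxwell fluid (19) we have $\gamma>0$. Every protocol then produces a Lipschitz trajectory, and the first relation in Eq. (B5) is an equality; it is the work functional of Ref. [2]. For the parameters (19), the bracket in Eq. (B4) is exactly $\gamma_{\rm f}J_{r_0,b_0}[p]$. By Eq. (14), this is at least $c_{\rm uni}\gamma_{\rm f}$, with equality only for $p=p_{\rm uni}$. Trajectories with $x_{\rm f}=0$ cost at least $\kappa\lambda_{\rm f}^2/2$ and are not optimal. This proves Result 3.

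### 5. Proof of: Complete monotonicity in the duration

We write $T=t_{\rm f}$. The exponential form of the optimizer used below is known [11,12]. Our task is to control its dependence on $T$. We do so with a positive series similar to those in Inoue's work on finite prediction [19].

First, let $\Psi=\sum_{i=0}^n\mu_ie^{-\rho_it}$, with $\mu_i>0$ and $0<\rho_0<\dots<\rho_n$. The function

$$\Sigma(z)=\sum_{i=0}^n\frac{2\mu_i\rho_i}{\rho_i^2-z^2}$$

has a zero $\beta_k\in(\rho_{k-1},\rho_k)$ for each $k=1,\dots,n$. With $\beta_0=0$, define

$$P(z)=\prod_{i=0}^n\frac{z-\rho_i}{z-\beta_i}=1-\sum_{k=0}^n\frac{\alpha_k}{z-\beta_k}.$$

Interlacing gives $\alpha_k>0$. Put $d_0=1/\Sigma(0)$, and consider the linear system

$$P(-\beta_k)\,y_k=\frac{d_0}{\alpha_0\beta_k}+\sum_{l=1}^n\frac{\alpha_le^{-\beta_lT}}{\beta_k+\beta_l}\,y_l,\qquad k=1,\dots,n.\tag{B6}$$

We have $P(-\beta_k)=1+\sum_{l=0}^n\alpha_l/(\beta_k+\beta_l)$. After division by this number, the matrix on the right is nonnegative, with row sums below one uniformly in $T\ge0$. Iteration therefore converges. It expresses each $y_k$ as a sum of terms $e^{-\beta T}$, $\beta\ge0$, with positive coefficients. Thus each $y_k$ is completely monotone in $T$.

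Next, define

$$G(z)=\frac{d_0}{\alpha_0}+\sum_{l=1}^n\alpha_le^{-\beta_lT}y_l\,\frac z{z+\beta_l},\qquad j=G(\infty),\qquad d_k=\alpha_kG(\beta_k).$$

The function $j(T)$ is completely monotone, and $d_k>0$. Equation (B6) says that $G(\beta_k)=\beta_kP(-\beta_k)y_k$. Comparing residues then gives

$$P(z)G(z)=j-\frac{d_0}z-\sum_{k=1}^nd_k\left[\frac1{z-\beta_k}+\frac{e^{-\beta_kT}}{z+\beta_k}\right].\tag{B7}$$

Consider the positive measure on $[0,T]$

$$q_T=j(\delta_0+\delta_T)+\Big[d_0+\sum_{k=1}^nd_k\big(e^{-\beta_kt}+e^{-\beta_k(T-t)}\big)\Big]dt,$$

and let $U(t)=\int\Psi(|t-t'|)\,q_T(dt')$. For $0\le t\le T$, integration and Eq. (B7) give

$$\begin{aligned}U(t)=d_0\Sigma(0)&+\sum_{k=1}^nd_k\Sigma(\beta_k)\big(e^{-\beta_kt}+e^{-\beta_k(T-t)}\big)\\&+\sum_{i=0}^n\mu_iP(\rho_i)G(\rho_i)\big(e^{-\rho_it}+e^{-\rho_i(T-t)}\big)=1.\end{aligned}$$

Let $C(T)$ be the mass of $q_T$, a smooth function of $T>0$. By the argument of Eq. (7), $d\lambda=\lambda_{\rm f}\,q_T/C$ is optimal and $W^*=\kappa\lambda_{\rm f}^2/(2C)$.

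The atom at $T$ gives $U$ a kink. Since $U'(T^-)=0$, we have $U'(T^+)=-2|\Psi'(0)|\,j$. For $h>0$, exchanging the integrations shows that $\int U\,dq_{T+h}=C(T)$. Hence

$$C(T+h)-C(T)=\int_{(T,T+h]}(1-U)\,dq_{T+h}=2|\Psi'(0)|\,j(T)^2\,h+o(h).$$

This is a form of Krein's identity for convolution equations on an interval [20]. It shows that $C'=2|\Psi'(0)|\,j^2$ is completely monotone, so $1/W^*$ is a Bernstein function.

Finally, the function $\Psi$ of any relaxational medium is a locally uniform limit of such finite sums $\Psi_n$. Let $W_n^*$ be their minimal works. Testing with a fixed protocol gives $\limsup W_n^*\le W^*$. Because the optimal shapes for $\Psi_n$ are probability measures, we also have

$$W^*\le W_n^*+\tfrac12\kappa\lambda_{\rm f}^2\sup_{[0,T]}|\Psi-\Psi_n|.$$

Thus $W_n^*\to W^*>0$. A finite pointwise limit of Bernstein functions is a Bernstein function, and the reciprocal of a positive Bernstein function is completely monotone [18, Chap. 3]. This proves Result 4.
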